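\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\omm}{\textsc{OneMaxMin}}
\newcommand{\lotz}{\textsc{LOTZ}}
\newcommand{\relay}{\textsc{Relay}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\sloppy
\title{Proven Difficulty of the GSEMO for Problems with Zero Degree of Conflict}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of a multiobjective evolutionary algorithm is usually attributed to the conflict between the objectives. Zheng (2024) measured this conflict by the number $k$ of bit positions in which two objectives disagree, and obtained runtime guarantees that reduce to the single-objective ones for $k=0$. In those benchmarks, $k=0$ makes the objectives identical. We ask what happens when two \emph{different} objectives concur in every position.

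Such a problem has one Pareto optimum. Randomized local search, and the $(1+1)$~EA with the standard mutation rate, find it in quasilinear time via any weighted sum and via any exterior penalty form of the $\eps$-constraint approach. The SEMO needs $O(n\ln n)$ evaluations.

The GSEMO can be superpolynomially slower. For every constant $\gamma\in(0,1/6)$, we give an explicit bi-objective problem with no conflict on which, with probability $1-o(1)$, the GSEMO builds a population of at least $2^{n^\gamma}$ solutions before it finds the optimum. Its expected runtime is $2^{\Theta(n^\gamma)}$. With a suitable $\gamma>0$, the same holds for every mutation rate $\chi/n$ with constant $\chi>0$, however small.
\end{abstract}

\section{Introduction}
Multiobjective evolutionary algorithms (\emph{MOEAs}) keep a population of mutually incomparable solutions. This allows them to compute many trade-offs in one run, but it also divides their effort among many solutions. It is plausible that this cost disappears when there is nothing to trade off.

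Zheng~\cite{Zheng24} examined this through the \emph{degree of conflict}, the number $k$ of bit positions in which two objectives prefer different values. On the benchmark $\omm_k$, weighted sums cannot cover the Pareto front for $k>2$, and the $\eps$-constraint approach needs well-chosen parameters. Several MOEAs, among them the SEMO and the GSEMO, cover it in an expected number of $O(\max\{k,1\}n\ln n)$ evaluations. The same work raises the question of how MOEAs compare with single-objective algorithms when there is no conflict, and shows that nothing is lost on $\omm_0$ and on its \textsc{LeadingOnes} counterpart $\lotz_0$.

In these two problems the objectives are the same function, so the GSEMO is just the $(1+1)$~EA. However, two objectives can agree on whether each single change is good and still disagree on how good it is. A mutation that combines a good change with a bad one may then create a solution that is incomparable with its parent. Such trade-offs are temporary, because one optimum dominates all of them. This leads to our question: \emph{does the absence of conflict guarantee that the GSEMO is efficient?}

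We show that it does not. We use a strict meaning of ``no conflict'': changing any zero of any solution into a one strictly improves both objectives. On all such problems, the non-MOEA approaches studied in~\cite{Zheng24} succeed in quasilinear time for arbitrary weights, constraint bounds and penalty coefficients, and so does the SEMO. This follows quickly from known results (Theorem~\ref{thm:easy}). Our main result concerns an explicit problem of this kind, called $\relay_\gamma$. For mutation rate $\chi/n$ and constants
\[
\chi>0,\qquad 0<\gamma<\min\left\{\tfrac16,\tfrac{1-e^{-\chi}}{3}\right\},
\]
we prove that with probability $1-o(1)$ the population of the GSEMO reaches size $2^{n^\gamma}$ before the only Pareto optimum is found (Theorem~\ref{thm:main}). For the standard rate $1/n$, every $\gamma\in(0,1/6)$ is allowed. To our knowledge, no superpolynomial lower bound was known for the GSEMO on strictly monotone objectives at any mutation rate for which the $(1+1)$~EA is known to be efficient on all of them.

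It is easy to write down problems with no conflict that have large sets of incomparable solutions. The difficulty is to make the algorithm collect such a set. Whenever a mutation creates a trade-off, its good changes alone would have created a solution that dominates both sides of it. We overcome this by exploiting speed. A solution that is forced to preserve two blocks of ones improves slightly more slowly than a solution that has given up one of them. It is therefore overtaken and eliminated by its own damaged descendants. These form two families, each of which has lost a different block. The damage then grows so quickly that a repair remains unlikely even when a family has become very large. Repeating this split about $n^\gamma$ times gives the result.

Section~\ref{sec:pre} fixes the notation and reviews earlier work. Section~\ref{sec:relay} defines $\relay_\gamma$. Section~\ref{sec:easy} treats the non-MOEA approaches and the SEMO, and Section~\ref{sec:gsemo} analyzes the GSEMO. Section~\ref{sec:con} concludes.

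\section{Preliminaries}\label{sec:pre}
We write $[a..b]$ for the set of integers from $a$ to $b$. For a word $u\in\{1,2\}^s$, we write $u_j$ for its $j$-th letter and $u^j$ for its prefix of length $j$. The empty word is $\emptyset$. Asymptotic notation refers to $n\to\infty$ with $\chi$ and $\gamma$ fixed, and $n$ is always assumed to be sufficiently large.

\subsection{Bi-objective Problems with No Conflict}
We maximize $f=(f_1,f_2):\{0,1\}^n\to\R^2$. A solution $x$ \emph{weakly dominates} $y$, written $x\succeq y$, if $f_i(x)\ge f_i(y)$ for $i=1,2$. It \emph{dominates} $y$, written $x\succ y$, if in addition $f(x)\ne f(y)$. Two solutions are \emph{comparable} if one weakly dominates the other. The \emph{Pareto optima} are the solutions that no solution dominates, and their objective vectors form the \emph{Pareto front}. The \emph{runtime} is the number of evaluations until the whole front has been found.

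A function $\{0,1\}^n\to\R$ is \emph{strictly monotone} if changing a zero into a one always strictly increases it.

\begin{definition}
The objectives \emph{concur} in position $j$ if there is a $c\in\{0,1\}$ such that changing bit $j$ from $1-c$ to $c$ strictly increases both objectives, whatever the other bits are. The \emph{degree of conflict} is the number of positions in which they do not concur.
\end{definition}

This assigns degree $k$ to $\omm_k$. For degree zero, we rename the bit values so that $c=1$ everywhere. A problem with \emph{no conflict} is thus a pair of strictly monotone functions. In such a problem, $1^n$ dominates every other solution.

\subsection{Literature Review}
The dependence of the runtime of the (G)SEMO on the degree of conflict was studied by Zheng~\cite{Zheng24} and, independently, by Antipov, K\"otzing, and Radhakrishnan~\cite{AKR24}, who consider the Hamming distances to two target strings. In these benchmarks, a set of mutually incomparable solutions has at most $k+1$ elements. The conclusion of~\cite{Zheng24} points out that its guarantees depend on this property and asks about other types of problems.

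Known sources of difficulty for simple MOEAs include plateaus~\cite{BFH07}, exponentially large Pareto fronts~\cite{HN08}, and deceptive objectives~\cite{DOS24}. Dang, Opris, and Sudholt~\cite{DOS25} construct a problem with a small Pareto set on which a broad class of dominance-based algorithms fails because almost all pairs of solutions are incomparable. In our setting, by contrast, any two Hamming neighbors are comparable, and their comparison always points towards the optimum.

For a single strictly monotone objective, the $(1+1)$~EA with mutation rate $\chi/n$ has expected runtime $O(n\ln n)$ for constant $\chi<1$~\cite{DJS13} and $O(n\ln^2n)$ for $\chi=1$~\cite[Theorem~1.1]{LMS19}. It can need exponential time when $\chi$ is large~\cite{DJS13}, and $\chi\ge2.2$ suffices~\cite{LS18}. Using the same objective twice transfers these lower bounds to the GSEMO, but only for those large rates. The result closest to ours is by Lengler and Zou~\cite{LZ21}. They show that for every constant $\chi>0$, the $(\mu+1)$~EA with a large enough constant $\mu$ needs superpolynomial time on some monotone functions. Their mechanism relies on inferior solutions staying in the population, whereas the GSEMO discards a dominated solution at once.

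We borrow several ideas. Letting harmful flips hitchhike on an important improvement, with priorities that change from level to level, comes from~\cite{DJS13,LS18}. Doerr, Knowles, Neumann, and Neumann~\cite{DKNN24} use lexicographically weighted blocks, each of which doubles the number of trade-offs. Their blocks contain conflicting bits, and their trade-offs are Pareto optimal. Our passage to continuous time serves the same purpose as the dummy individuals of Doerr, Krejca, and Opris~\cite{DKO25}. Weights summed over the population also appear in the recent lower bound for the GSEMO on \lotz~\cite{LOTZ26}.

\subsection{Probabilistic Tools}
For a function of a finite Markov chain in continuous time, the \emph{drift} is its expected rate of change. By Dynkin's formula, the expected change between two bounded stopping times equals the expected integral of the drift. We also use the following standard bound.

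\begin{lemma}\label{lem:conc}
Let $N$ be a counting process with $N(0)=0$ whose rate is bounded and may depend on the past. Let $\Lambda(t)$ be the integral of this rate over $[0,t]$, and assume that $\Lambda(T)\le A$ always holds. Then for $0<\delta\le2A$,
\[
\Pr\Big[\sup_{t\le T}|N(t)-\Lambda(t)|>\delta\Big]\le2\exp\left(-\frac{\delta^2}{4A}\right).
\]
\end{lemma}
\begin{proof}
The process $\exp(\alpha N(t)-(e^\alpha-1)\Lambda(t))$ is a nonnegative martingale. For $|\alpha|\le1$ it is at least $\exp(\alpha(N(t)-\Lambda(t))-\alpha^2A)$. Apply the maximal inequality with $\alpha=\pm\delta/(2A)$.
\end{proof}

\section{$\relay_\gamma$}\label{sec:relay}
In this section we define the problem and describe its dominance relation. Fix $\gamma\in(0,1/6)$ and let
\begin{gather*}
\lambda=\lceil\ln n\rceil,\qquad L=\lceil n^\gamma\rceil+1,\qquad b=\lfloor n/(L\lambda)\rfloor,\\
\Delta=L\lambda^4,\qquad \ell=L^2\lambda^6,\qquad Z=L^3\lambda^9.
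\end{gather*}
Divide the first $2Lb$ positions into \emph{blocks} $B_{s,i}$ of size $b$, where $s\in[1..L]$ and $i\in\{1,2\}$. We call $B_{s,1}$ and $B_{s,2}$ the blocks of \emph{stage} $s$. The other $n-O(n/\lambda)$ positions form the \emph{track} $R$.

A block is \emph{intact} in $x$ if all its bits are one, and \emph{broken} otherwise. Let $I(x)$ be the set of intact blocks, $g(x)$ the total number of ones in the blocks, and $z(x)$ the number of zeros in the track. The \emph{height} of $x$ is $h(x)=Z-z(x)$, which may be negative.

\begin{definition}\label{def:relay}
A solution $x$ is \emph{admissible} if, for every $s\in[1..L]$, at least one block of stage $s$ is intact, and both are intact when $h(x)\le(s-1)\ell$. Define the \emph{digits}
\[
d_{s,i}(x)=\min\{h(x),s\ell\}+\begin{cases}\Delta,&\text{if }B_{s,i}\in I(x),\\0,&\text{otherwise,}\end{cases}
\]
and, for $i\in\{1,2\}$, the vector of length $L+4$
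\[
K_i(x)=\begin{cases}
\big(1,d_{1,i}(x),\dots,d_{L,i}(x),h(x),|I(x)|,g(x)\big),&\text{if $x$ is admissible},\\
\big(0,\dots,0,g(x),h(x)\big),&\text{otherwise.}
\end{cases}
\]
Then $\relay_\gamma=(f_1,f_2)$, where $f_i(x)=\sum_{j=1}^{L+4}(3n)^{L+4-j}K_i(x)_j$.
\end{definition}

All entries of $K_i(x)$ are integers in $[-n..n]$. Hence $f_i$ orders solutions by the lexicographic order of $K_i$, and we only use this order.

Informally, stage $s$ is a race from height $(s-1)\ell$ to height $s\ell$. Both objectives reward height, and objective $i$ adds a bonus $\Delta$ for keeping $B_{s,i}$ intact. The bonus is larger than the random fluctuations of the race. It is smaller than the lead gained by not having to preserve a second block.

\begin{lemma}\label{lem:mono}
$\relay_\gamma$ has no conflict.
\end{lemma}
\begin{proof}
Let $y$ arise from $x$ by changing a zero into a one. Then $I(y)\supseteq I(x)$, $h(y)\ge h(x)$ and $g(y)\ge g(x)$, and one of the last two inequalities is strict. In particular, $y$ is admissible if $x$ is. If only $y$ is admissible, the first entry of $K_i$ increases. If both or neither are admissible, no entry of $K_i$ decreases and some entry increases.
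\end{proof}

\begin{lemma}\label{lem:comp}
Let $x$ be admissible.
\begin{itemize}
\item[(a)] $x$ dominates every inadmissible solution, and every $y$ with $h(y)\le h(x)$, $I(y)\subseteq I(x)$ and $(h(y),I(y))\ne(h(x),I(x))$.
\item[(b)] $x$ is comparable with every $y$ with $I(y)=I(x)$.
\end{itemize}
Moreover, a set of mutually incomparable solutions has at most $3^L$ elements.
\end{lemma}
\begin{proof}
An inadmissible solution loses in the first entry of both $K_1$ and $K_2$, so assume that $y$ is admissible. In (a), none of the first $L+3$ entries of $K_i(y)$ exceeds that of $K_i(x)$, and one is smaller. In (b), both objectives compare $x$ and $y$ by the lexicographic order of $(h,g)$. For the last claim, note that an inadmissible solution is comparable with every solution, and that $I$ takes at most $3^L$ values on admissible ones.
\end{proof}

We now name the possible outcomes of the races.

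\begin{definition}
For $s\in[0..L]$ and $u\in\{1,2\}^s$, the \emph{class} $C_u$ is the set of admissible $x$ with $h(x)\ge s\ell$ in which, for every $j\le s$, the block $B_{j,u_j}$ is intact and $B_{j,3-u_j}$ is broken.

For $s\in[1..L]$ and $u\in\{1,2\}^{s-1}$, a solution $x\in C_u$ is a \emph{runner of $u$} if $h(x)<s\ell$. It is a \emph{spoiler of $u$} if both blocks of stage $s$ are intact and $h(x)\ge s\ell-\Delta$.
\end{definition}

If $u$ is a prefix of $u'$, then $C_{u'}\subseteq C_u$. If neither word is a prefix of the other, the classes are disjoint. For $u$ of length $s$, all elements of $C_u$ have the same digits $d_{j,i}$ for $j\le s$. Note also that in an admissible solution of height at most $s\ell$, all blocks of the stages after $s$ are intact.

\begin{lemma}\label{lem:class}
Let $u\in\{1,2\}^s$ and $x\in C_u$.
\begin{itemize}
\item[(a)] If $y\succeq x$, then $y\in C_u$ or $y$ is a spoiler of a proper prefix of $u$.
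\item[(b)] If $s\ge1$ and $B_{j,3-u_j}$ is broken in $y$ for all $j\le s$, then $y\in C_u$ or $x\succ y$.
\item[(c)] If $s\ge1$, then $x$ dominates every runner of $u^{s-1}$ that has $B_{s,u_s}$ intact and is not a spoiler of $u^{s-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The solution $y$ is admissible by Lemma~\ref{lem:comp}. Some block $B_{1,i}$ is intact in $x$, so $d_{1,i}(y)\ge d_{1,i}(x)\ge\Delta$. Thus $h(y)\ge0$, that is, $y\in C_\emptyset$. Now suppose that $y\in C_{u^{j-1}}$ with $j\le s$, and let $i=u_j$. Since $x$ and $y$ agree in the digits of the first $j-1$ stages, we have $d_{j,i}(y)\ge d_{j,i}(x)=j\ell+\Delta$. Hence $h(y)\ge j\ell$ and $B_{j,i}\in I(y)$. So $y$ lies in $C_{u^j}$ or is a spoiler of $u^{j-1}$. The claim follows by induction.

(b) We may assume that $y$ is admissible. Then it has the same intact blocks as $x$ in the first $s$ stages. If $h(y)\ge s\ell$, then $y\in C_u$. Otherwise $d_{j,i}(y)\le d_{j,i}(x)$ for all $j\le s$ and both $i$, with strict inequality for $j=s$.

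(c) Such a runner $y$ agrees with $x$ in the digits of the first $s-1$ stages. For $i=u_s$, it satisfies $d_{s,i}(y)<s\ell+\Delta=d_{s,i}(x)$ and $d_{s,3-i}(y)<s\ell=d_{s,3-i}(x)$.
\end{proof}

\section{Efficiency of Scalarization, the $\eps$-Constraint Approach, and the SEMO}\label{sec:easy}
The scalarization approach maximizes $F_w=wf_1+(1-w)f_2$ for a weight $w\in[0,1]$. The $\eps$-constraint approach with an exterior penalty maximizes $F_{\eps,r}=f_1+r\min\{0,f_2-\eps\}$ for some $\eps\in\R$ and $r>0$. The nonparameter penalty of~\cite{Zheng24} is the case $r=1$.

Randomized local search (RLS) and the $(1+1)$~EA keep one solution and replace it by its offspring if the offspring is at least as good. RLS flips one random bit, and the $(1+1)$~EA flips each bit independently with probability $\chi/n$. The SEMO is the algorithm of Section~\ref{ssec:alg} with the mutation of RLS.

\begin{theorem}\label{thm:easy}
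Let $f$ have no conflict, and let $w\in[0,1]$, $\eps\in\R$ and $r>0$ be arbitrary. On both $F_w$ and $F_{\eps,r}$, the Pareto optimum of $f$ is found in an expected number of $O(n\ln n)$ evaluations by RLS and by the $(1+1)$~EA with constant $\chi\in(0,1)$. The $(1+1)$~EA with $\chi=1$ needs $O(n\ln^2n)$ evaluations in expectation. The SEMO has expected runtime $O(n\ln n)$ on $f$.
\end{theorem}
\begin{proof}
Both $F_w$ and $F_{\eps,r}$ are strictly monotone, so the claims on the $(1+1)$~EA are the results of~\cite{DJS13,LMS19} stated above. RLS accepts exactly the flips of zeros. The same holds for the SEMO, whose offspring always dominates its parent or is dominated by it, so that its population has size one. Both therefore need at most $\sum_{j=1}^n n/j$ iterations in expectation.
\end{proof}

\section{Difficulty of the GSEMO}\label{sec:gsemo}
\subsection{Algorithm Description}\label{ssec:alg}
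The GSEMO~\cite{Giel03} starts with a population $P$ consisting of one uniformly random solution. In each iteration it picks a parent uniformly from $P$ and creates an offspring $y$ by flipping each bit independently with probability $q=\chi/n$. If a member of $P$ dominates $y$, then $y$ is rejected. Otherwise $y$ is \emph{accepted}: the members that $y$ weakly dominates are removed, and $y$ is added.

The members of $P$ are mutually incomparable, and every former member is weakly dominated by a current one. An offspring that dominates its parent is always accepted. An accepted offspring that is comparable with its parent removes the parent.

\subsection{Runtime Analysis}
From now on, the GSEMO runs on $\relay_\gamma$ with $0<\gamma<\min\{1/6,(1-e^{-\chi})/3\}$. A mutation \emph{breaks} a block if the block is intact in the parent but not in the offspring, and \emph{repairs} it in the opposite case. A \emph{step} is a mutation that flips exactly one bit of the track, this bit being a zero. A step may also flip bits in the blocks.

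A given intact block is broken with probability $p=1-(1-q)^b$. The parameters satisfy
\begin{equation}\label{eq:par}
\begin{gathered}
p=\Theta(bq)=\Theta\big(1/(L\lambda)\big),\qquad (1-p)^{2L}=1-o(1),\qquad pZ=\Theta(L^2\lambda^8),\\
\Delta^2/\ell=\lambda^2,\qquad \Delta=o(p\ell),\qquad \ell^2/Z=o(\Delta),\\
L\ell=o(Z),\qquad Zq=o(p),\qquad L\ell Z=L^6\lambda^{15}=o(n).
\end{gathered}
\end{equation}
We first show that the algorithm reaches the start of the first race. We then fix one word $\pi\in\{1,2\}^L$ and show that $C_\pi$ very likely contains a member at a certain time, which is the same for all $\pi$.

\subsubsection{Reaching the First Stage}
The following lemma rests on the fact that the blocks are optimized faster than the track.

\begin{lemma}\label{lem:start}
With probability $1-o(1)$, the population at some time consists of a single solution of height $0$ with all blocks intact.
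\end{lemma}
\begin{proof}
A solution of height at most $0$ is admissible if and only if all its blocks are intact. Both objectives therefore order these solutions lexicographically by $(g,h)$. Until a solution of positive height is generated, the GSEMO coincides with the $(1+1)$~EA for this lexicographic order, and we analyze the latter. Let $z_t$ be its number of track zeros after $t$ iterations. Choose a constant $\eta>0$ with $(1+\eta)e^{-\chi}<1-3\gamma$, and let $t_0=\lceil(1+\eta)(\ln n)/q\rceil$.

The number of zeros in the blocks never increases. When it equals $j$, it decreases with probability at least $jq(1-q)^{2Lb}=(1-o(1))jq$. Its expectation after $t_0$ iterations is thus at most $n\exp(-(1-o(1))qt_0)=o(1)$. So with probability $1-o(1)$ all blocks are intact at time $t_0$.

Next we show that many track zeros are left at that time. Let $G_t=\max\{0,z_t-z(y)\}$, where $y$ is the next offspring. Let $X_t=G_t/z_t$ if $Z\le z_t\le n/\lambda$, and $X_t=0$ otherwise. If exactly one track zero is flipped, then $G_t>0$ requires that no other track bit is flipped. Conditional on the past, we therefore have $\E[G_t]\le z_tq\big((1-q)^{|R|-1}+z_tq\big)$ and $\E[G_t^2]\le z_tq+(z_tq)^2$. This gives the conditional bounds
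\[
\E[X_t]\le(e^{-\chi}+o(1))q,\qquad \E[X_t^2]\le2q/Z.
\]
Subtracting the conditional expectations from the $X_t$, $t<t_0$, yields martingale differences whose sum has variance at most $2qt_0/Z=o(1)$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:sumX}
\sum_{t<t_0}X_t\le\big((1+\eta)e^{-\chi}+o(1)\big)\ln n.
\end{equation}
With probability $1-o(1)$ we also have $z_0\ge n/3$, and none of the first $t_0$ mutations flips more than $\lambda$ bits, since $t_0\chi^\lambda/\lambda!=o(1)$. Assume these events.

Suppose that $z_t\le2Z$ holds for the first time at some $t\le t_0$. Let $t'<t$ be the last earlier time with $z_{t'}>n/\lambda$. For $t'<j<t$ we have $X_j\le\lambda/Z$ and $\ln(z_j/z_{j+1})\le-\ln(1-X_j)\le(1+o(1))X_j$. Summing gives
\[
\sum_{j<t_0}X_j\ge(1-o(1))\ln\frac{n/\lambda-\lambda}{2Z}=(1-3\gamma-o(1))\ln n,
\]
which contradicts~\eqref{eq:sumX}. Hence $z_t>2Z$ for all $t\le t_0$, and all solutions generated up to then have negative height.

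After $t_0$, the blocks stay intact and the height does not decrease. At height $-d<0$, with $z=Z+d$ track zeros, an iteration increases the height with probability $\Omega(zq)$. It generates a solution of positive height with probability at most $(zq)^{d+1}/(d+1)!$. Since $zq\le\chi$, the probability that a parent of negative height ever does the latter is
\[
O\Big(\sum_{d\ge1}(Z+d)q\,\frac{\chi^{d-1}}{d!}\Big)=O(Zq)=o(1).
\]
Otherwise, height $0$ is reached before any solution of positive height is generated.
\end{proof}

\subsubsection{Following One Class}
We now start at time $0$ from an arbitrary population as in Lemma~\ref{lem:start}. All later members are admissible by Lemma~\ref{lem:comp}. We use continuous time and let each member create offspring at rate $1$. The next parent is then uniform in $P$, so the sequence of mutations and populations has the same distribution as in the GSEMO. A class is \emph{occupied} if it contains a member of $P$.

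Fix $\pi\in\{1,2\}^L$. All estimates below are uniform in $\pi$ and in the initial solution. The runners and spoilers of $\pi^{s-1}$ are called \emph{$s$-runners} and \emph{$s$-spoilers}. By Lemma~\ref{lem:comp}(b), $P$ contains at most three $s$-runners. Let
\[
U=\{\pi^{s-1}i\mid s\in[1..L],\ i\in\{1,2\}\},
\]
where $\pi^{s-1}i$ denotes $\pi^{s-1}$ followed by the letter $i$. We call $C_u$ \emph{terminal} if $u\in U$ is not a proper prefix of $\pi$. A terminal class contains no $s$-spoiler for any $s$. For every $u\in U$, it is either contained in $C_u$ or disjoint from $C_u$.

A mutation is a \emph{failure} if at least one of the following holds.
\begin{itemize}
\item[(F1)] For some $s$, the parent is an $s$-runner, and the mutation flips at least two track zeros or repairs a block of stage $s$.
\item[(F2)] For some $s$ and $i$, the parent lies in $C_{\pi^{s-1}i}$, and the mutation repairs $B_{s,3-i}$.
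\item[(F3)] For some $s$, the offspring is an $s$-spoiler and is accepted.
\item[(F4)] The offspring has height greater than $Z/2$ and is accepted.
\end{itemize}
Let $\tau$ be the time of the first failure. The next two lemmas are deterministic.

\begin{lemma}\label{lem:one}
Consider a mutation that satisfies neither (F1) nor (F2), with parent $x$ and accepted offspring $y$.
\begin{itemize}
\item[(a)] If $x\in C_u$ with $u\in U$, then $y\in C_u$.
\item[(b)] If $x$ is an $s$-runner, then $I(y)\subseteq I(x)$ and $y\in C_{\pi^{s-1}}$. Either the mutation is a step, or $(h(y),I(y))=(h(x),I(x))$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Every nonempty prefix $u^j$ lies in $U$, and $x\in C_{u^j}$. Since (F2) does not hold, no block $B_{j,3-u_j}$ is repaired. Apply Lemma~\ref{lem:class}(b).

(b) Repairs in stages before $s$ would satisfy (F2), and a repair in stage $s$ would satisfy (F1). All later blocks are intact in $x$. Hence $I(y)\subseteq I(x)$. By Lemma~\ref{lem:comp}(a), either $(h,I)$ is unchanged or $h(y)>h(x)$. In the latter case the mutation is a step, because at most one track zero is flipped. Being admissible, $y$ keeps the intact block of each stage before $s$. Thus $y\in C_{\pi^{s-1}}$.
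\end{proof}

\begin{lemma}\label{lem:before}
The following statements hold before time $\tau$.
\begin{itemize}
\item[(a)] Every member is an $s$-runner for some $s$ or lies in a terminal class.
\item[(b)] Let $u\in U\cup\{\emptyset\}$. A member that weakly dominates an element of $C_u$ lies in $C_u$. In particular, once $C_u$ is occupied, it stays occupied.
\item[(c)] Let $u\in U\cup\{\emptyset\}$ have length $s$. The first member in $C_u$, its \emph{founder}, has height $s\ell$ and all blocks of the stages after $s$ intact. Every later member in $C_u$ has its parent in $C_u$.
\end{itemize}
Moreover, if the first failure satisfies (F3) for $s$ but neither (F1) nor (F2), then its parent is an $s$-runner with both blocks of stage $s$ intact and height at least $s\ell-\Delta-1$.
\end{lemma}
\begin{proof}
(a) Let $x\in C_\emptyset$, and consider the longest prefix of $\pi$ whose class contains $x$. If this prefix is $\pi$, then $x$ lies in a terminal class. If it is $\pi^{s-1}$ with $s\le L$, then $x$ is an $s$-runner, an $s$-spoiler, or an element of the terminal class $C_{\pi^{s-1}(3-\pi_s)}$. Before $\tau$, no member is an $s$-spoiler. The initial solution lies in $C_\emptyset$, and by Lemma~\ref{lem:one} and induction so do all later members.

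(b) This follows from Lemma~\ref{lem:class}(a), since every proper prefix of $u$ is a proper prefix of $\pi$.

(c) For $u=\emptyset$ this follows from (a). Let $u\in U$, and let $y\in C_u$ be accepted with parent $x\notin C_u$. By Lemma~\ref{lem:one}(a), $x$ does not lie in a terminal class. So $x$ is a $j$-runner for some $j$. By Lemma~\ref{lem:one}(b), $y\in C_{\pi^{j-1}}$ and $h(y)\le j\ell$. Since $C_u$ meets $C_{\pi^{j-1}}$ without containing it, $\pi^{j-1}$ is a proper prefix of $u$. Together with $s\ell\le h(y)\le j\ell$, this gives $j=s$ and $h(y)=s\ell$. The later blocks of $y$ are intact by admissibility. Also, $I(y)\subseteq I(x)$ shows that $x$ is an $s$-runner with $B_{s,u_s}$ intact. By (b) and Lemma~\ref{lem:class}(c), no such member exists once $C_u$ has been occupied.

For the last claim, let $y$ be the accepted $s$-spoiler. By Lemma~\ref{lem:one}(a), its parent $x$ does not lie in a terminal class, so $x$ is a $j$-runner. Then $y\in C_{\pi^{j-1}}$, $I(y)\subseteq I(x)$, and $h(y)\le h(x)+1\le j\ell$. Both blocks of stage $s$ are intact in $y$, so $s\ge j$. Also $h(y)\ge s\ell-\Delta>(s-1)\ell$, so $s\le j$. The claim follows.
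\end{proof}

\subsubsection{One Race}
Define
\[
v_s=\big(Z-(s-1)\ell\big)\,q\,(1-q)^{|R|-1}(1-p)^{2L-s},\qquad t^*=\sum_{s=1}^L\frac{2\ell}{v_s}.
\]
By~\eqref{eq:par}, we have $v_s=\Theta(Z/n)$ and $t^*=O(L\ell n/Z)=o(n)$. Let $\sigma_s$ be the first time at which $C_{\pi^{s-1}}$ is occupied, so $\sigma_1=0$. The next lemma shows that both runners that give up a block finish the race, and that the runner that keeps both blocks is eliminated.

\begin{lemma}\label{lem:race}
Let $s\in[1..L]$. With probability $1-o(1/L)$, either $\sigma_s\ge\tau$ or both of the following hold.
\begin{itemize}
\item[(a)] Before $\tau$, every $s$-runner in $P$ with both blocks of stage $s$ intact has height less than $s\ell-\Delta-1$.
\item[(b)] At every time $t$ with $\sigma_s+2\ell/v_s\le t<\tau$, both $C_{\pi^{s-1}1}$ and $C_{\pi^{s-1}2}$ are occupied, and $P$ contains no $s$-runner.
\end{itemize}
\end{lemma}
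\begin{proof}
Condition on a history up to $\sigma_s$ with $\sigma_s<\tau$, and write $C=C_{\pi^{s-1}}$. The \emph{progress} of $x\in C$ is $\min\{h(x),s\ell\}-(s-1)\ell\in[0..\ell]$. For $i\in\{1,2\}$, let $a_i(t)$ be the largest progress of an element of $C$ that has $B_{s,i}$ intact and has been a member by time $t$. By Lemma~\ref{lem:before}(c), $a_i(\sigma_s)=0$. An \emph{$i$-leader} is an $s$-runner in $P$ with $B_{s,i}$ intact and progress $a_i(t)$. By Lemma~\ref{lem:comp}, there is at most one $i$-leader.

\emph{Three counting processes.} Starting at $\sigma_s$, let $N_i$ count the steps of an $i$-leader that break no block other than $B_{s,3-i}$. Such a step has to preserve $(s-1)+1+2(L-s)=2L-s$ blocks. The rate of $N_i$ is therefore at most $v_s$, and it is at least $(1-2\ell/Z)v_s$ while an $i$-leader exists. Let $N_0$ count the steps that break no block and whose parent is an $s$-runner with both blocks of stage $s$ intact. There is at most one such member, so $N_0$ has rate at most $(1-p)v_s$.

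Apply Lemma~\ref{lem:conc} with $A=2\ell$ and $\delta=\Delta/10$. With probability at least $1-6e^{-\lambda^2/800}=1-o(1/L)$, each of $N_0,N_1,N_2$ stays within $\Delta/10$ of its integrated rate during $[\sigma_s,\sigma_s+2\ell/v_s]$. We assume this. For times $t<\tau$ in this interval, write $\xi=v_s(t-\sigma_s)\le2\ell$.

\emph{Progress requires counted steps.} Apart from the founder, each member in $C$ has its parent in $C$. If the parent is not an $s$-runner, then it lies in $C_{\pi^{s-1}1}$ or $C_{\pi^{s-1}2}$. By Lemma~\ref{lem:one}(a), the offspring lies in the same class and changes neither $a_1$ nor $a_2$. If the parent is an $s$-runner, Lemma~\ref{lem:one}(b) applies, and admissibility of the offspring forbids breaking a block outside stage $s$. Consequently, $a_i$ increases only by one at a time, and only at steps counted by $N_i$. For the same reason, a member in $C$ with both blocks of stage $s$ intact has progress at most $N_0(t)$.

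\emph{The leaders stay close.} Suppose that currently $a_i<\ell$ and $|a_1-a_2|<\Delta$. Some member $y$ weakly dominates the solution that attained $a_i$, and $y\in C$ by Lemma~\ref{lem:before}(b). Thus $d_{s,i}(y)\ge(s-1)\ell+a_i+\Delta$. A member in $C$ with $B_{s,i}$ broken has $d_{s,i}\le(s-1)\ell+a_{3-i}$, which is smaller. So $y$ is an $i$-leader. Furthermore, a step counted by $N_i$ before $\tau$ repairs no block. It therefore creates an element of $C$ whose digit $d_{s,i}$ exceeds that of every member in $C$. By Lemma~\ref{lem:before}(b), no member dominates this offspring, so $a_i$ increases.

Hence, up to and including the first time with $|a_1-a_2|\ge\Delta$, we have $a_i(t)=N_i(t)$. If $a_i(t)<\ell$, then an $i$-leader has existed throughout $[\sigma_s,t)$. Since $(2\ell/Z)\xi\le4\ell^2/Z\le\Delta/10$, it follows that
\begin{equation}\label{eq:lead}
\min\{\ell,\xi-\Delta/5\}\le a_i(t)\le\min\{\ell,\xi+\Delta/10\},\qquad i=1,2.
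\end{equation}
This implies $|a_1-a_2|\le3\Delta/10$. So the difference never reaches $\Delta$, and~\eqref{eq:lead} holds for all $t<\tau$ in the interval.

\emph{The third runner falls behind.} Let $t_1$ be the time with $\xi=\ell+\Delta/5$. As $\Delta=o(p\ell)$,
\[
N_0(t_1)\le(1-p)(\ell+\Delta/5)+\Delta/10<\ell-\Delta-1.
\]
This proves (a) up to time $t_1$, and we are done if $t_1\ge\tau$. Otherwise, \eqref{eq:lead} gives $a_1(t_1)=a_2(t_1)=\ell$. The solutions that attained these values are not $s$-spoilers, so they lie in $C_{\pi^{s-1}1}$ and $C_{\pi^{s-1}2}$. Both classes stay occupied until $\tau$. By Lemma~\ref{lem:class}(c), $P$ contains no $s$-runner during $[t_1,\tau)$. This proves (b) and completes (a).
\end{proof}

\subsubsection{No Shortcuts}
It remains to control the rest of the population, which may be very large. First, no member gets far ahead.

\begin{lemma}\label{lem:height}
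The probability that $\tau\le t^*$ and the first failure satisfies (F4) is $o(1)$.
\end{lemma}
\begin{proof}
Let $W=\sum_{x\in P}2^{h(x)}$, which is initially $1$. Before $\tau$, every member $x$ has $z(x)\le Z$ and at most $L$ broken blocks. Let $X$ be the number of track zeros flipped in a mutation of $x$. If $X=0$ and no block is repaired, then by Lemma~\ref{lem:comp} the offspring is rejected, or it has the same height as $x$ and removes $x$. Any other mutation increases $W$ by at most $2^{h(x)+X}$. The drift of $W$ is thus at most
\[
\big((1+q)^Z-(1-q)^Z+Lq\big)W\le c(Z/n)W
\]
for a constant $c$. Hence $e^{-cZt/n}W(t)$, stopped at $\tau$, is a supermartingale. A failure of type (F4) makes $W\ge2^{Z/2}$. The probability in question is therefore at most $e^{cZt^*/n}2^{-Z/2}=e^{O(L\ell)}2^{-Z/2}=o(1)$.
\end{proof}

Second, a lost block stays lost. This needs care, because a class can have $2^{\Omega(L)}$ members and a single repair can eliminate all of them. Roughly, a class doubles once per stage, whereas the lost block of each member acquires $\Theta(p\ell)$ further zeros per stage. The potential in the following proof compares these two effects.

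\begin{lemma}\label{lem:repair}
The probability that $\tau\le t^*$ and the first failure satisfies (F2) is $o(1)$.
\end{lemma}
\begin{proof}
Fix $u=\pi^{s-1}i\in U$ and let $D=B_{s,3-i}$. For $x\in C_u$, let $j(x)\ge1$ be the number of zeros in $D$, and let $m(x)$ be the number of broken blocks in the stages after $s$. Put
\[
\theta=L\lambda,\qquad\rho=pZ/n,\qquad \varphi(x)=2^{-j(x)}\,\theta^{(h(x)-s\ell)/\ell-m(x)}.
\]
Admissibility gives $m(x)\le\lceil(h(x)-s\ell)/\ell\rceil$, and thus
\begin{equation}\label{eq:phi}
2^{-j(x)}\le\theta\varphi(x).
\end{equation}
Let $\Phi(t)=\sum_{x\in P\cap C_u}\varphi(x)$ for $t<\tau$, and $\Phi(t)=0$ for $t\ge\tau$. By Lemma~\ref{lem:before}(c), $\Phi\le1$ when the founder of $C_u$ arrives. Afterwards, only mutations of members in $C_u$ can increase $\Phi$.

We bound the contribution of one such member $x$ to the drift of $\Phi$ before $\tau$. Note that $Z/2\le z(x)\le Z$. A failure decreases $\Phi$ by at least $\varphi(x)$, so it obeys all upper bounds below. In a mutation of $x$, let $X$ be the number of flipped track zeros, $Y$ the number of flipped zeros in $D$, and $Y'$ the number of repaired blocks in the stages after $s$. These variables are independent, and $Y'$ is stochastically dominated by a binomial variable with parameters $L$ and $q$. As $\theta^{1/\ell}=1+O(\lambda/\ell)\le2$, an offspring $y\in C_u$ satisfies
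\begin{equation}\label{eq:off}
\varphi(y)\le2^{X+Y}\theta^{Y'}\varphi(x).
\end{equation}
Each of $\E[2^X]\le e^{Zq}$, $\E[2^Y]\le e^{bq}$ and $\E[\theta^{Y'}]\le e^{L\theta q}$ is $1+o(1)$.

Suppose first that $j(x)\le pZ/\lambda$, which implies $j(x)\le b/2$. We distinguish four kinds of mutations.
\begin{enumerate}
\item \emph{We have $X\ge2$, $Y\ge1$, or $Y'\ge1$.} By~\eqref{eq:off} and~\eqref{eq:par}, these mutations contribute at most $O\big((Zq)^2+j(x)q+L\theta q\big)\varphi(x)=o(\rho)\varphi(x)$.
\end{enumerate}
In the other cases $X\le1$ and $Y=Y'=0$. Then $D$ does not lose a zero, and no block is repaired unless the mutation satisfies (F2).
\begin{enumerate}\setcounter{enumi}{1}
\item \emph{The mutation is not a step.} Then $h(y)\le h(x)$. By Lemma~\ref{lem:comp}, $y$ is rejected, or it has the same $h$ and $I$ as $x$ and removes $x$. So $\Phi$ does not increase.
\item \emph{The mutation is a step that breaks a block.} This has probability at most $Zq\cdot2Lp$. If $y\in C_u$, the block belongs to a stage after $s$, so $\varphi(y)\le2\varphi(x)/\theta$. The contribution is at most $O(\rho/\lambda)\varphi(x)$.
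\item \emph{The mutation is a step that breaks no block.} Then $y$ dominates and removes $x$, so $\Phi$ changes by at most $(\theta^{1/\ell}-1)\varphi(x)$. The increases contribute at most $O(Zq\lambda/\ell)\varphi(x)=o(\rho)\varphi(x)$. This case includes the mutations that flip one track zero, one one-bit of $D$, and nothing else. They have total probability
\[
z(x)\,(b-j(x))\,q^2(1-q)^{n-2}=\Omega(\rho),
\]
and each changes $\Phi$ by at most $(\theta^{1/\ell}/2-1)\varphi(x)\le-\varphi(x)/3$.
\end{enumerate}
Altogether, $x$ contributes at most $-c\rho\varphi(x)$ for a constant $c>0$.

Now suppose that $j(x)>pZ/\lambda$. Then
\[
\varphi(x)\le2^{-pZ/\lambda}\theta^{Z/\ell}=\exp\big(-\Omega(L^2\lambda^7)+O(L\lambda^4)\big)\le2^{-L^2},
\]
and by~\eqref{eq:off}, $x$ contributes at most $O(2^{-L^2})$. Since $|P|\le3^L$, the drift of $\Phi$ after the arrival of the founder is at most $-c\rho\Phi+O(3^L2^{-L^2})$. As $\Phi\ge0$, Dynkin's formula yields
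\[
c\rho\,\E\Big[\int_0^{t^*}\Phi(t)\,dt\Big]\le1+O\big(t^*3^L2^{-L^2}\big)\le2.
\]

A mutation of $x$ repairs $D$ with probability at most $q^{j(x)}\le2q\,2^{-j(x)}$. By~\eqref{eq:phi}, the members in $C_u$ repair $D$ at total rate at most $2q\theta\Phi(t)$ for $t<\tau$. The probability that $\tau\le t^*$ and the first failure is such a repair is therefore
\[
O(q\theta/\rho)=O\big(L\lambda/(pZ)\big)=O\big(1/(L\lambda^7)\big).
\]
A union bound over the $2L$ words in $U$ completes the proof.
\end{proof}

\subsubsection{Population Size and Runtime}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\chi>0$ and $0<\gamma<\min\{1/6,(1-e^{-\chi})/3\}$ be constants. Consider the GSEMO with mutation rate $\chi/n$ on $\relay_\gamma$, a bi-objective problem with no conflict. With probability $1-o(1)$, its population has at least $2^{n^\gamma}$ members at some time before the Pareto optimum is generated. Its runtime is thus at least $2^{n^\gamma}$ with probability $1-o(1)$. Its expected runtime is $2^{\Theta(n^\gamma)}$.
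\end{theorem}
\begin{proof}
The problem has no conflict by Lemma~\ref{lem:mono}. By Lemma~\ref{lem:start}, it suffices for the lower bound to consider the process started as above. Fix $\pi\in\{1,2\}^L$. With probability $1-o(1)$, the conclusion of Lemma~\ref{lem:race} holds for all $s\in[1..L]$. Call this event $\mathcal G$.

We claim that $\tau>t^*$ with probability $1-o(1)$. On $\mathcal G$, a first failure of type (F1) by an $s$-runner must occur in $[\sigma_s,\sigma_s+2\ell/v_s]$, by Lemma~\ref{lem:race}(b). There are at most three $s$-runners, and each causes such failures at rate at most $(Zq)^2+q$. The probability that this happens for some $s$ is at most
\[
\sum_{s=1}^L3\big((Zq)^2+q\big)\frac{2\ell}{v_s}=O\Big(\frac{L\ell Z}{n}+\frac{L\ell}{Z}\Big)=o(1).
\]
Lemmas~\ref{lem:height} and~\ref{lem:repair} deal with (F4) and (F2). On $\mathcal G$, a first failure that satisfies (F3) but neither (F1) nor (F2) is impossible, by Lemma~\ref{lem:race}(a) and the last part of Lemma~\ref{lem:before}. This proves the claim.

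Assume $\mathcal G$ and $\tau>t^*$. By Lemma~\ref{lem:race}(b) and induction on $s$, the class $C_{\pi^s}$ is occupied at time $\sum_{j\le s}2\ell/v_j$. Hence $C_\pi$ is occupied at time $t^*$ with probability $1-o(1)$, uniformly in $\pi$.

The time $t^*$ does not depend on $\pi$. So the expected fraction of the $2^L$ disjoint classes $C_\pi$ that are unoccupied at this time is $o(1)$. By Markov's inequality, with probability $1-o(1)$ we have $|P|\ge2^{L-1}\ge2^{n^\gamma}$ at time $t^*$. Each member has cost one evaluation. The solution $1^n$ has not yet been generated, since it would be the only member from then on. This proves the lower bounds.

For the upper bound, note that $\relay_\gamma$ has at most $(3^L+1)(n+1)^2$ objective vectors. Until $1^n$ is found, each iteration flips one zero and nothing else with probability $\Omega(1/n)$. The objective vector of the parent then leaves the population and never returns. The expected runtime is therefore $O(n^33^L)=2^{O(n^\gamma)}$.
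\end{proof}

\subsection{Summary and Comment}
Take the standard mutation rate $1/n$ and the problem $\relay_{1/7}$. The $(1+1)$~EA finds the Pareto optimum in $O(n\ln^2n)$ expected evaluations when it is given $f_1$, $f_2$, any $F_w$, or any $F_{\eps,r}$. The GSEMO uses the same mutation operator and is given both objectives. It needs at least $2^{n^{1/7}}$ evaluations with probability $1-o(1)$.

The cause differs from that of the known single-objective lower bounds for monotone functions, where harmful flips keep the search away from the optimum for very many generations. Here the large population is in place after $t^*=o(n)$ units of time, in each of which a member is selected once on average. The cost comes from the number of members. A constant-factor reduction of the mutation rate makes the $(1+1)$~EA efficient on all strictly monotone functions, but no such reduction does this for the GSEMO on pairs of them.

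\section{Conclusion}\label{sec:con}
We asked whether the absence of conflict makes a bi-objective problem easy for the GSEMO, and showed that it does not. For every mutation rate $\chi/n$ with constant $\chi$, there are two strictly monotone objectives on which the GSEMO accumulates $2^{n^{\Omega(1)}}$ temporary trade-offs before it finds their common optimum. Scalarization, the $\eps$-constraint approach, and the SEMO solve all such problems in quasilinear time. In particular, the GSEMO admits no general runtime guarantee that is polynomial in $n$ for a fixed degree of conflict and a fixed size of the Pareto front.

Two questions remain open. The last argument in the proof of Theorem~\ref{thm:main} gives an expected runtime of $O(n2^n)$ on every problem with no conflict, and we do not know whether $2^{\Omega(n)}$ can occur. Also, our result is an asymptotic worst-case statement that uses the unbounded population of the GSEMO. It does not apply to the NSGA-II or the SMS-EMOA with a fixed population size, and it would be interesting to know how much a second concurring objective can cost these algorithms.

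\end{document}
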